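# The Price of a Penalty Schedule in Logical Constraint Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Li et al. learn logical constraints by relaxing a Boolean least squares problem and raising a difference-of-convex (DC) penalty until the solution is Boolean. We ask how much objective value a given penalty schedule loses, and we answer this for every schedule. Measured against the largest integrality gap of the quadratic form, the worst-case loss is given by an explicit sum. The formula is always correct up to a constant factor, and it is asymptotically exact whenever it grows faster than $\log n$, where $n$ is the number of variables. In particular, the best schedule with $K=o(\log n)$ stages loses a factor $(1+o(1))Kn^{1/K}$, which the geometric schedule attains. The linear schedule loses $(1+o(1))n/K$, and no schedule, however slow, loses $o(\log n)$. Tuning the schedule to the data gains at most a constant factor in the worst case. The upper bounds need no injected noise, because the random centre of the trust region already keeps the iteration away from saddle points.

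## 1 Introduction

The neuro-symbolic framework of Li et al. [1] returns explicit cardinality constraints, so its weights must end up Boolean. To achieve this, it relaxes each weight to $[0,1]$, adds the penalty $t\sum_i u_i(1-u_i)$, and increases $t$ during training. A trust-region term with a random centre keeps different constraints apart.

The case made in [1] for a gradual increase is qualitative. A large $t$ creates poor stationary points, whereas after a start at small $t$ a few increases should reach a Boolean point. This leaves a natural question: *how good is that point, and how does its quality depend on the sequence of penalties?*

Existing theory does not seem to address this question. Exact penalty theorems concern global minimizers, which the iteration need not find. Convergence theorems give stationarity, but for large $t$ every Boolean point is stationary. Discrepancy theory gives strong rounding guarantees, but for algorithms designed for that purpose.

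We show that the answer is governed by one quantity. Scale the problem so that its largest integrality gap is at most $1/4$, and consider a schedule $\mathbf t=(t_1<\dots<t_K=1)$. Let $\lceil x\rceil_{\mathbf t}$ be the smallest $t_j\ge x$. The *price* of the schedule is

$$P_n(\mathbf t)=\sum_{k=1}^n\left\lceil \frac1k\right\rceil_{\mathbf t},$$

the harmonic sum with each term rounded up to the schedule. We prove that the worst-case ratio $W_n(\mathbf t)$ of loss to gap satisfies

$$\max\{c\ln n,\ (1-\varepsilon)P_n(\mathbf t)-C_\varepsilon\ln n\}\ \le\ W_n(\mathbf t)\ \le\ P_n(\mathbf t).$$

The lower bound is the main difficulty. One can punish a single large increase of $t$ with one block of variables. However, independent blocks add up their integrality gaps along with their losses, so the ratio does not grow. We couple the blocks so that a good rounding pays only once, using the fine scales to cancel the errors of the coarse ones. The gradient of the coupling vanishes along the annealing path, so annealing pays at every scale.

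*Organization.* Section 2 defines the procedure and the benchmark. Section 3 states the results. Sections 4 and 5 discuss earlier work and limitations, and Section 6 concludes. All proofs are in the appendix.

## 2 Annealed Constraint Learning

### 2.1 Boolean Least Squares with a DC Penalty

With the data and the bias held fixed, learning one constraint in [1] means minimizing

$$q(u)=\|Qu-b\|^2+\lambda\|u-\xi\|^2=u^\top Su-2s^\top u+\text{const}$$

over $u\in\{0,1\}^n$. Here $\lambda>0$, the centre $\xi$ is uniform in $[0,1]^n$, $S=Q^\top Q+\lambda I$ and $s=Q^\top b+\lambda\xi$. We allow any real $Q$ and $b$. Let $e$ be the all-one vector and $\delta_{\max}=\max_i S_{ii}$.

The penalized objective is $q^t(u)=q(u)+t\sum_i u_i(1-u_i)$. Linearizing the penalty at $y$ gives the proximal DC step

$$T_t(y)=\operatorname*{arg\,min}_{u\in[0,1]^n}\ q(u)+t(e-2y)^\top u+\kappa\|u-y\|^2. \tag{1}$$

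The inverse step size $\kappa\ge0$ is arbitrary and fixed. No constant in our bounds depends on it.

> **Algorithm 1 (DC annealing).** The input is a schedule $0=t_0<t_1<\dots<t_K$.
> 1. Let $v_0$ minimize $q$ over $[0,1]^n$.
> 2. For $j=1,\dots,K$, iterate $T_{t_j}$ from $v_{j-1}$, and let $v_j$ be the limit.
> 3. Return $v_K$.

The *loss* is $\Delta=q(v_K)-q(v_0)$. The *free set* of a point $v$ is $J=\{i:0<v_i<1\}$. We call a stationary point $v$ of $q^t$ on the box *regular* if

$$\partial_i q^t(v)\neq0\ \text{ for all } i\notin J,\qquad\text{and}\qquad S_{JJ}\succ tI.$$

Regular points are strict local minimizers.

### 2.2 The Integrality Gap as a Benchmark

Some loss is unavoidable for any method. The largest integrality gap of $S$ is

$$G(S)=\sup_{s\in\mathbb R^n}\Big[\min_{u\in\{0,1\}^n}(u^\top Su-2s^\top u)-\min_{u\in[0,1]^n}(u^\top Su-2s^\top u)\Big].$$

This is the best bound on the loss, in terms of $S$, that an exact solver could offer. A Boolean output exceeds the Boolean optimum by an amount between $\Delta-G(S)$ and $\Delta$.

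We relate $G(S)$ to the curvature of the faces of the box. Put $\mu_k=\max_{|J|=k}\lambda_{\min}(S_{JJ})$.

**Proposition 1.** *We have $\delta_{\max}=\mu_1\ge\dots\ge\mu_n>0$, and $k\mu_k\le4G(S)$ for every $k$.*

*Remarks.* The proof is in Appendix A. The proposition shows that a regular point of $q^t$ has at most $4G(S)/t$ free coordinates.

## 3 Schedules and Analysis

### 3.1 A Guarantee for Every Schedule

**Theorem 1.** *Fix $Q$, $b$ and a schedule. For all but countably many $\lambda>0$, the following holds for almost every $\xi$. Every stage of Algorithm 1 converges to a regular point. If $t_K\ge\delta_{\max}$, then $v_K$ is Boolean and*

$$\Delta\le\frac14\sum_{k=1}^n\lceil\mu_k\rceil_{\mathbf t}.$$

*Remarks.* The proof is in Appendix B. The centre was introduced in [1] to prevent duplicate constraints. The theorem gives it a second role: one draw of $\xi$ protects all stages from saddle points, although each stage is warm-started. By Lemma 1 in Appendix C, the output is the same if each stage is stopped after sufficiently many steps.

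### 3.2 The Price of a Schedule

Multiplying $q$, $\mathbf t$ and $\kappa$ by a common factor leaves the iterates unchanged. We therefore normalize $G(S)\le1/4$, so that $\delta_{\max}\le1$, and take $t_K=1$.

Let $W_n(\mathbf t)$ be the least number $W$ with the following property: for every $(Q,b)$ with at most $n$ variables, $\Delta\le W/4$ holds for almost every $(\lambda,\xi)$ with $G(S)\le 1/4$. Our main result determines this number.

**Theorem 2.** *There are absolute constants $c>0$ and $n_0$, and a constant $C_\varepsilon$ for each $\varepsilon>0$, such that for all $n\ge n_0$ and every schedule with $t_K=1$,*

$$\max\{c\ln n,\ (1-\varepsilon)P_n(\mathbf t)-C_\varepsilon\ln n\}\le W_n(\mathbf t)\le P_n(\mathbf t).$$

*Hence $W_n(\mathbf t)=\Theta(P_n(\mathbf t))$ uniformly over all schedules, and $W_n(\mathbf t)=(1-o(1))P_n(\mathbf t)$ whenever $P_n(\mathbf t)/\ln n\to\infty$.*

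*Remarks.* The proof is in Appendix D. On the hard instances, the lower bound holds for all sufficiently small $\lambda$ and for every centre, so restarts do not help. Every stage ends at a strict local minimizer, so the loss is not caused by saddle points. The same proof applies if the last penalty is raised above $1$.

**Corollary 1.** *Let $n\ge2$. Every $K$-stage schedule with $t_K=1$ has $P_n(\mathbf t)\ge K(n^{1/K}-1)$, and the geometric schedule $t_j=n^{j/K-1}$ has $P_n(\mathbf t)\le1+K(n^{1/K}-1)$. Without normalization, the schedule $t_j=\delta_{\max}\,n^{j/K-1}$ satisfies*

$$\frac14\sum_{k=1}^n\lceil\mu_k\rceil_{\mathbf t}\le\big(1+K(n^{1/K}-1)\big)\,G(S).$$

*Remarks.* The last schedule is computed from the diagonal of $S$ and needs no knowledge of $G(S)$. Table 1 compares common choices. Its first row corresponds to the ablation of [1] that omits the DC penalty. A linear schedule needs $\Omega(n/\log n)$ stages to reach the order of loss that a geometric one reaches with $\lceil\ln n\rceil$ stages.

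**Table 1.** Worst-case loss in units of the integrality gap.

| Method | Number of stages | Worst-case ratio |
|---|---|---|
| Nearest rounding of $v_0$ | none | $n^2$ |
| Fixed penalty | $K=1$ | $(1+o(1))\,n$ |
| Linear, $t_j=j/K$ | $K=o(n/\log n)$ | $(1+o(1))\,n/K$ |
| Geometric | $K=o(\log n)$ | $(1+o(1))\,Kn^{1/K}$, optimal |
| Geometric | $K\ge\ln n$ | $\Theta(\log n)$, optimal in order |

### 3.3 Schedules Tuned to the Data

In Theorem 2 the instance is chosen after the schedule. In practice one can inspect the data first. The next result shows that this gains at most a constant factor.

**Theorem 3.** *There is an absolute constant $c'>0$ such that, for all $n\ge6$ and $K\ge1$, some $(Q,b)$ with at most $n$ variables has the following property. For almost every $K$-stage schedule, all sufficiently small $\lambda$ and every $\xi$, either the output is not Boolean or*

$$\Delta\ge c'K(n^{1/K}-1)\,G(S).$$

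*Remarks.* The proof is in Appendix E. The instance contains a relaxed constraint $y_1+y_2+y_3=1$ at each of about $\log_2n$ scales. Each of these is rounded to $(0,0,0)$ unless the schedule stops inside a certain window of penalties. A schedule with few stages cannot visit all the windows.

## 4 Related Work

**Concave penalties.** Exactness of the penalty for large $t$ is classical [2, 3]. Raising it gradually is a form of graduated non-convexity [4], and is used in graph matching [5], weight quantization [6] and learned combinatorial solvers [7]. Liu et al. [8] develop a general exact penalty framework and report that the gradual increase works well, while noting that it has no guarantee of finding an optimum. We know of no earlier work that determines the worst-case loss as a function of the schedule.

**Rounding and discrepancy.** By Lovász, Spencer and Vesztergombi [9], $G(S)$ is within a factor $4$ of the squared hereditary Euclidean discrepancy of $S^{1/2}$. Larsen [10] finds signings within $O(\log n)$ of that quantity using eigendecompositions. Theorem 1 shows that annealing reaches the same order, and Theorem 2 shows that it cannot do better. Sao et al. [11] give an additive guarantee for Boolean least squares in terms of the rank. The final counting step of Theorem 1 is close to the analyses in [10] and in Pesenti and Vladu [12], which also weigh curvature against the number of fractional coordinates. A trade-off of the form $Kn^{1/K}$ is familiar from thresholded greedy algorithms for set cover [13].

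**Saddle avoidance.** Lee et al. [14] treat gradient descent, and Davis and Drusvyatskiy [15] treat damped proximal methods. Both use a random initial point. We borrow from [15] the use of generic linear perturbations and of active faces. In our setting the step is undamped and the starting point depends on the perturbation, so we need a different argument.

**Error feedback.** The coupling in Appendix D adapts the error-feedback recursions of sigma-delta quantization [16] to a tree. Its rounding rule extends systematic sampling [17].

## 5 Limitations

**Scope.** We analyze one constraint with fixed data and bias, and we solve the box-constrained subproblem (1) exactly. We do not analyze joint training with the network, minibatches, or the closed-form update of [1], which omits the box. We count stages and give no bound on the number of steps within a stage.

**Worst-case instances.** The hard instances have real data matrices, and the required smallness of $\lambda$ may depend on the schedule and on $\kappa$. They make no prediction about particular tasks such as Sudoku.

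**Constants.** When $P_n(\mathbf t)=O(\log n)$, we determine the order of $W_n(\mathbf t)$ but not its leading constant. Theorem 3 is also tight only up to a constant factor.

## 6 Conclusion

The worst-case cost of a DC penalty schedule is the harmonic sum rounded up to that schedule. The penalty should therefore grow geometrically, from about $\delta_{\max}/n$ to $\delta_{\max}$. A constant number of increases loses a polynomial factor, about $\ln n$ increases lose a logarithmic factor, and further increases do not improve the order.

## Appendix A. Proof of Proposition 1

The identity $\mu_1=\delta_{\max}$ holds by definition. Monotonicity follows from Cauchy interlacing, and $\mu_n\ge\lambda$.

Let $|J|=k$, and let $p$ equal $1/2$ on $J$ and $0$ elsewhere. For $\beta>0$ consider

$$(u-p)^\top S(u-p)+\beta\sum_{i\notin J}u_i.$$

Its minimum over the box is $0$. At a Boolean point it is at least $\min\{\beta,\ k\lambda_{\min}(S_{JJ})/4\}$. Taking $\beta$ large gives $k\lambda_{\min}(S_{JJ})\le4G(S)$. ∎

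## Appendix B. Proof of Theorem 1

**Notations.** Put $A=Q^\top Q$. Let $R_J(z)$ be $(A_{JJ}+zI)^{-1}$, padded with zeros to size $n\times n$. An open face of the box is specified by its free set $J$ and a Boolean vector $h$ that vanishes on $J$ and gives the other coordinates. If $T_t(y)$ lies in this face, then the optimality conditions on $J$ give

$$T_t(y)=h+R_J(\lambda+\kappa)\Big(s-\tfrac t2e-Ah+(t+\kappa)y\Big). \tag{2}$$

Likewise, when the inverse exists, a stationary point of $q^t$ in this face must equal

$$v=h+R_J(\lambda-t)\Big(s-\tfrac t2e-Ah\Big). \tag{3}$$

Up to a constant, the objective in (1) is $q^t(u)+(t+\kappa)\|u-y\|^2$. It is strongly convex, so $T_t(y)$ is continuous in $(y,S,s)$. The fixed points of $T_t$ are the stationary points of $q^t$, and

$$q^t(T_t(y))+(t+\kappa)\|T_t(y)-y\|^2\le q^t(y). \tag{4}$$

**Face identification.** Suppose that $v$ is stationary and that $\partial_iq^t(v)\ne0$ outside its free set. Then $T_t(y)$ lies in the open face of $v$ for all $y$ near $v$, even after a small change of $(S,s)$. Indeed, $u=T_t(y)$ is near $v$, so the free coordinates stay free. The gradient $\nabla q^t(u)+2(t+\kappa)(u-y)$ is nonzero in each other coordinate, so that coordinate is Boolean and equals $v_i$.

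**Exceptional values of $\lambda$.** First exclude the finitely many $\lambda$ for which some $A_{JJ}+(\lambda-t_j)I$ is singular.

Next, take a stage $j$ and index sets $J_0,\dots,J_k$ with $J_k\ne\emptyset$. Define rational matrix functions

$$\Phi_0(z)=R_{J_0}(z-t_{j-1}),\qquad \Phi_i(z)=R_{J_i}(z+\kappa)\big(I+(t_j+\kappa)\Phi_{i-1}(z)\big).$$

Let $\sigma$ be the least eigenvalue of $A_{J_kJ_k}$. Fix a unit eigenvector $w$ for it, padded with zeros, and put

$$\varphi(z)=w^\top\Phi_k(z)w-\frac1{\sigma+z-t_j}.$$

There are countably many such functions $\varphi$. For each one that is not identically zero, exclude its zeros. Now fix a remaining $\lambda$.

**Exceptional centres.** The vector $s$ has a density, so we may exclude countably many hyperplanes of values of $s$.

(i) The point (3) depends on $s$ only through $s_J$. Hence, for $i\notin J$, the derivative $\partial_iq^{t}(v)=2[(S-tI)v]_i-2s_i+t$ is a nonconstant affine function of $s$. Exclude its zero set, for every face and every $t=t_j$.

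(ii) Take a stage $j$ and open faces $F_0,\dots,F_k$ whose free sets give $\varphi(\lambda)\ne0$. Define $u^0(s)$ by (3) on $F_0$ with penalty $t_{j-1}$. With penalty $t_j$, define $u^i(s)$ from $u^{i-1}(s)$ by (2) on $F_i$, and define $v(s)$ by (3) on $F_k$. Then $w^\top(u^k(s)-v(s))$ is affine in $s$, with derivative $\varphi(\lambda)$ in the direction $w$. Exclude its zero set.

**Convergence.** Let $u^0=v_{j-1},u^1,\dots$ be the iterates of stage $j$, and put $t=t_j$. By (4), $\|u^{k+1}-u^k\|\to0$, so every limit point is stationary. By (3), there are finitely many stationary points. A bounded sequence with vanishing steps and finitely many limit points converges. Thus $v_j$ exists, and by (i) it satisfies the first condition of regularity.

**No saddle points.** We prove the second condition by induction on $j$. It holds for $j=0$ because $S\succ0$.

Suppose it fails at $v_j$, whose free set is $J$. Let $\sigma$ and $w$ belong to $A_{JJ}$ as above. Equality was excluded, so $\sigma+\lambda<t$. By face identification and (2), for all large $k$ the iterate $u^k$ lies in the face of $v_j$, and

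$$w^\top(u^{k+1}-v_j)=\frac{t+\kappa}{\sigma+\lambda+\kappa}\,w^\top(u^k-v_j).$$

The factor exceeds $1$ and the sequence converges. Hence $w^\top(u^k-v_j)=0$ for all large $k$. Fix such a $k$, and consider the function $\varphi$ given by the faces of $u^0,\dots,u^k$.

By induction, $A_{J_0J_0}+(\lambda-t_{j-1})I\succ0$. Also $A+(\lambda+\kappa)I\succ0$. Thus $\Phi_k$ has no pole in $[\lambda,\infty)$. The second term of $\varphi$ has a pole at $t-\sigma>\lambda$. Therefore $\varphi$ is not identically zero, and so $\varphi(\lambda)\ne0$. This contradicts (ii).

**The loss.** Let $\omega(t)=\#\{k:\mu_k>t\}$. The free set of $v_j$ satisfies $S_{JJ}\succ t_jI$, so it has at most $\omega(t_j)$ elements. In particular, $v_K$ is Boolean if $t_K\ge\mu_1$. Each free coordinate contributes at most $1/4$ to $\sum_iu_i(1-u_i)$. By (4),

$$q^{t_j}(v_j)\le q^{t_j}(v_{j-1})\le q^{t_{j-1}}(v_{j-1})+\tfrac14(t_j-t_{j-1})\,\omega(t_{j-1}).$$

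Summing over $j$ and using $q^{t_K}(v_K)=q(v_K)$ gives

$$4\Delta\le\sum_{j=1}^K(t_j-t_{j-1})\,\omega(t_{j-1})=\sum_{k=1}^n\lceil\mu_k\rceil_{\mathbf t}. \tag{5}$$

This completes the proof. ∎

## Appendix C. Tools for the Lower Bounds

Algorithm 1 is defined for any strongly convex quadratic. We construct the hard instances with $\lambda=0$, and then restore the trust region by the following lemma.

**Lemma 1.** *Suppose that $S\succ0$ and that all stage limits for $(S,s)$ are regular. For all data sufficiently near $(S,s)$, every stage converges and ends in the same open face as before. The faces are also unchanged if each stage is stopped after sufficiently many steps.*

*Proof.* By face identification and (2), the map $T_{t_j}$ is affine near $v_j$. Since $S_{JJ}\succ t_jI$, its linear part has norm below $1$, uniformly for nearby data. Hence, for every small closed ball $\mathcal B_j$ about $v_j$ and all sufficiently near data, $T_{t_j}$ is a contraction of $\mathcal B_j$ into itself. Its image lies in the face of $v_j$.

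Choose the balls backwards. Given $\mathcal B_j$, the original iteration from $v_{j-1}$ enters its interior after finitely many steps. By continuity, the same holds from a small ball $\mathcal B_{j-1}$ and for nearby data. Finally, $v_0$ depends continuously on the data. ∎

Up to a constant, a strongly convex quadratic with matrix $S_0$ equals $\|Qu-b\|^2$ with $Q=S_0^{1/2}$. Adding the trust-region term changes $(S,s)$ by $O(\lambda)$, uniformly in $\xi$. By Lemma 1, a Boolean output is then unchanged for small $\lambda$, and $\Delta$ changes by at most $\lambda n$.

The next lemma combines small problems, called *gadgets*, into one instance. Divide the variables into levels $1,\dots,L$, and divide level $\ell$ into $g$ groups of size $n_\ell$. Let $U$ be the space of vectors that are constant on each group. Write $x^\perp$ for the orthogonal projection of $x$ onto $U^\perp$, and $\bar x_\ell\in\mathbb R^g$ for its group means on level $\ell$.

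**Lemma 2.** *Let $\Psi$ be a positive semidefinite quadratic form, let $f_\ell$ be strongly convex quadratics on $[0,1]^g$, and let $a_\ell>0$. Fix a schedule, and assume the following.*

*(a) If $x$ is supported on levels at most $\ell$ and $y\in U$, then $\Psi(x+y)\ge a_\ell\|x^\perp\|^2$.*

*(b) The stage limits of annealing on $f_\ell$ are regular, and they are Boolean whenever $t_j\ge a_\ell$.*

*Then*

$$q(u)=\min_{y\in U}\Psi(u+y)+\sum_\ell n_\ell f_\ell(\bar u_\ell) \tag{6}$$

*is a strongly convex quadratic. Annealing on $q$ stays in $U$, follows the run on $f_\ell$ on each level $\ell$, and has regular stage limits.*

*Proof.* The first term of (6) is a positive semidefinite form that vanishes on $U$, so its gradient vanishes on $U$. Strong convexity follows from (a) with $\ell=L$ and the strong convexity of the gadgets.

At $u\in U$, the derivative of $q$ in a variable of group $i$ on level $\ell$ is $\partial_if_\ell(\bar u_\ell)$. Thus the gadget minimizers and iterates, copied across their groups, satisfy the optimality conditions for $v_0$ and for (1). By uniqueness, they form the run on $q$. The first condition of regularity is inherited in the same way.

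For the second condition, let $x\ne0$ be supported on the free set at stage $j$. Let $\ell$ be the largest level that meets this set. By (b), $a_\ell>t_j$. Let $C_i$ be the matrix of $f_i$, and note that $\bar x_i$ is supported on the free set of that gadget. Therefore the matrix $S_0$ of $q$ satisfies

$$x^\top S_0x\ge a_\ell\|x^\perp\|^2+\sum_in_i\,\bar x_i^\top C_i\bar x_i>t_j\Big(\|x^\perp\|^2+\sum_in_i\|\bar x_i\|^2\Big)=t_j\|x\|^2.\qquad∎$$

## Appendix D. Proof of Theorem 2

The upper bound follows from Theorem 1, since Proposition 1 gives $\mu_k\le1/k$. Both lower bounds follow from the next statement.

**Proposition 2.** *Fix a schedule with $t_K=1$ and an integer $d\ge10$. Put $\eta=1/d$, $B=40d^3$ and $D=k_0=\lceil\log_2n\rceil$. Suppose that integers $k_1,\dots,k_L\le n$ and reals $\nu_\ell>0$ satisfy*

$$k_\ell\ge Bk_{\ell-1},\quad \nu_\ell\le\lceil1/k_\ell\rceil_{\mathbf t}\quad(\ell\ge1),\qquad\quad \nu_\ell\le1/k_{\ell-1}\quad(\ell\ge2).$$

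*Then $W_n(\mathbf t)\ge(1-6\eta)\sum_\ell k_\ell\nu_\ell$.*

### D.1 Proof of Proposition 2

**The forest.** Put $N_0=D$, $m_\ell=\lfloor(1-2\eta)k_\ell/N_{\ell-1}\rfloor$ and $N_\ell=m_\ell N_{\ell-1}$. Since $N_{\ell-1}\le k_\ell/B$, we have $m_\ell\ge32d^3$.

Take $D$ rooted trees in which each node on level $\ell-1$ has $m_\ell$ ordered children. The roots and the first $d$ children of each node carry no variable, and we set $x=0$ there. Every other node carries one variable. Level $\ell$ forms a single group, of size

$$n_\ell=(m_\ell-d)N_{\ell-1}\ge(1-2\eta)k_\ell-(d+1)k_\ell/B\ge(1-3\eta)k_\ell.$$

The total number of variables is at most $(1-2\eta)k_L/(1-1/B)\le n$. Also $L\le D$.

Given $x$, assign a value $V$ to each node. The roots have value $0$. If a node $a$ has children $1,\dots,m$, put $M_1=V_a$ and

$$V_i=M_i+x_i,\qquad M_{i+1}=M_i+\eta x_i=(1-\eta)M_i+\eta V_i. \tag{7}$$

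Define

$$\Psi(x)=\frac{1-\eta}{N_L}\sum_{\text{leaves }a}V_a^2.$$

**Condition (a).** From (7),

$$V_i^2=M_i^2+(1-\eta)x_i^2+d\,(M_{i+1}^2-M_i^2).$$

Sum this over the children of $a$. The last terms telescope to at least $-dV_a^2$, and $M_1=\dots=M_{d+1}=V_a$. Hence

$$\sum_iV_i^2\ge V_a^2+(1-\eta)\sum_ix_i^2.$$

By induction, for any choice of root values,

$$\sum_{a\text{ on level }\ell}V_a^2\ \ge\ (1-\eta)\sum_{a\text{ on levels}\le\ell}x_a^2. \tag{8}$$

Now let $x$ be supported on levels at most $\ell$, let $y\in U$, and compute the values for $x+y$. The value of a leaf is that of its ancestor on level $\ell$ plus an offset. The offsets are the same below every such ancestor. Let $\zeta$ be their mean.

By Jensen's inequality, the mean of $V^2$ over the leaves is at least the mean of $(V+\zeta)^2$ over level $\ell$. The numbers $V+\zeta$ obey (7) with root values $\zeta$. The restriction of $x+y$ to levels at most $\ell$ has norm at least $\|x^\perp\|$. So (8) gives

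$$\Psi(x+y)\ge\frac{(1-\eta)^2}{N_\ell}\|x^\perp\|^2\ge\frac1{k_\ell}\|x^\perp\|^2.$$

Thus (a) holds with $a_\ell=1/k_\ell$.

**Condition (b).** Choose $\pi\in[(1-\eta)/2,\,1/2)$ so that no $2\pi\nu_\ell$ belongs to the schedule. Take $f_\ell(y)=\nu_\ell(y-\pi)^2$. On $[0,\pi]$, its DC step is

$$y\mapsto\max\Big\{0,\ \frac{\nu_\ell\pi-t/2+(t+\kappa)y}{\nu_\ell+\kappa}\Big\}.$$

This is a continuous nondecreasing map of $[0,\pi]$ into itself. Annealing starts at $\pi$, so each stage converges to a stationary point in $[0,\pi]$.

The derivative $2\nu_\ell(y-\pi)+t(1-2y)$ is affine in $y$. It is positive at $\pi$ and equals $t-2\pi\nu_\ell$ at $0$. There are two cases.

- If $t>2\pi\nu_\ell$, the limit is $0$, and the derivative there is positive.
- If $t<2\pi\nu_\ell$, the limit is interior, and $\nu_\ell>t$.

Both limits are regular. If $t_j\ge1/k_\ell$, then $t_j\ge\lceil1/k_\ell\rceil_{\mathbf t}\ge\nu_\ell$, so the first case applies. This proves (b).

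By Lemma 2, annealing on (6) returns $0$, with

$$4\Delta=4\pi^2\sum_\ell n_\ell\nu_\ell\ge(1-5\eta)\sum_\ell k_\ell\nu_\ell.$$

By Lemma 1, we have $4\Delta\ge(1-6\eta)\sum_\ell k_\ell\nu_\ell$ for all small $\lambda$ and all $\xi$. It remains to show that $G(S)\le1/4$.

**The integrality gap.** Fix $p$ in the box. We construct a random Boolean $u$ with mean $p$, and put $x=u-p$. For every linear term, $\mathbb E\,q(u)=q(p)+\mathbb E\,x^\top Sx$. It therefore suffices to prove $\mathbb E\,x^\top Sx\le1/4$.

Call a random variable *narrow* if it has mean zero and takes its values in a fixed interval of length $1$. Its second moment is then at most $1/4$. Convex combinations of narrow variables are narrow.

Round the trees independently, from top to bottom and from left to right. We maintain that all $M_i$ and $V_i$ are narrow. Suppose that $M_i$ is narrow and that child $i$ carries a variable. Choose a $p_i$-quantile $\theta$ of $M_i$ within its range. Set $u_i=1$ if $M_i<\theta$ and $u_i=0$ if $M_i>\theta$. Break ties at random so that $\mathbb E\,u_i=p_i$.

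Since $|M_i-\theta|\le1$, we have $M_i+u_i\in[\theta,\theta+1]$. Hence $V_i$ is narrow, and by (7) so is $M_{i+1}$. A child without a variable changes nothing. It follows that

$$\mathbb E\,\Psi(x)\le(1-\eta)/4,$$

whatever the depth of the forest.

It remains to bound the gadget terms. The sum of $x$ over the children of one node is $d(M_{m+1}-M_1)$, which has root mean square at most $d$. Each tree has $N_{\ell-1}/D$ such families on level $\ell$, and different trees are independent and centred. So the sum of $x$ over level $\ell$ has second moment at most $d^2N_{\ell-1}^2/D$. Therefore

$$\mathbb E\sum_\ell n_\ell\nu_\ell\bar x_\ell^2\le\sum_\ell\frac{d^2}{m_\ell-d}\cdot\frac{\nu_\ell N_{\ell-1}}{D}\le\frac\eta{16}\Big(1+\frac{L-1}D\Big)\le\frac\eta8.$$

Here we used $\nu_1N_0\le D$, and $\nu_\ell N_{\ell-1}\le1$ for $\ell\ge2$. The first term of (6) is at most $\Psi$, so

$$\mathbb E\,x^\top Sx\le\frac{1-\eta}4+\frac\eta8+\frac{\lambda n}4\le\frac14\qquad\text{for }\lambda\le\frac{\eta}{2n}.\qquad∎$$

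### D.2 Choice of the Levels

Choose $d\ge10$ with $6/d\le\varepsilon$. Split $\{1,\dots,n\}$ into the maximal intervals on which $\lceil1/k\rceil_{\mathbf t}$ is constant. Keep an interval with right endpoint $k$ and value $\nu$ if $k\nu\ge B$ and $k\ge BD$.

The intervals that fail the first test contribute at most $B(1+\ln n)$ to $P_n(\mathbf t)$. Those that fail the second contribute at most $BD$. List the kept pairs as $(k_\ell,\nu_\ell)$, in increasing order of $k_\ell$. Then

$$\sum_\ell k_\ell\nu_\ell\ge P_n(\mathbf t)-B(1+\ln n+D).$$

For $\ell\ge2$, the number $\nu_\ell$ is a schedule value below $\lceil1/k_{\ell-1}\rceil_{\mathbf t}$. Hence $\nu_\ell<1/k_{\ell-1}$, and $k_\ell\ge B/\nu_\ell>Bk_{\ell-1}$. Proposition 2 now gives $W_n(\mathbf t)\ge(1-\varepsilon)P_n(\mathbf t)-C_\varepsilon\ln n$. If no interval is kept, this bound is trivial.

For the other lower bound, take $d=10$, $k_\ell=B^\ell D$, $\nu_\ell=1/k_\ell$ and $L=\lfloor\log_B(n/D)\rfloor$. Proposition 2 gives $W_n(\mathbf t)\ge0.4L\ge c\ln n$ for $n\ge n_0$. This proves Theorem 2. ∎

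### D.3 Proof of Corollary 1 and Table 1

**Lower bound on the price.** Let $\tau_j=\max\{t_j,1/n\}$, so that $\tau_0=1/n$ and $\tau_K=1$. By the inequality of arithmetic and geometric means,

$$P_n(\mathbf t)\ge\int_1^n\lceil1/z\rceil_{\mathbf t}\,dz=\sum_{j=1}^K\Big(\frac{\tau_j}{\tau_{j-1}}-1\Big)\ge K(n^{1/K}-1).$$

**Geometric schedules.** Let $r=n^{1/K}$ and $t_j=\delta_{\max}r^j/n$. Proposition 1 gives $t\,\omega(t)\le4G(S)$ and $nt_1\le4rG(S)$. So the sum in (5) is at most $4G(S)\big(r+(K-1)(r-1)\big)$, as claimed. The same computation with $1/k$ in place of $\mu_k$ bounds $P_n$.

If $K=o(\log n)$, then $Kr/\ln n=r/\ln r\to\infty$. If $K\ge\ln n$, then $K(r-1)=\Theta(\log n)$. Theorem 2 gives the last two rows of the table.

**Linear schedules.** For $t_j=j/K$ we have $n/K\le P_n(\mathbf t)\le n/K+1+\ln n$. This gives the second and third rows.

**Nearest rounding.** The gradient of $q$ vanishes on the free set of $v_0$. So the rounding error $x$ costs $x^\top Sx\le\big(\frac12\sum_i\sqrt{S_{ii}}\big)^2\le n^2/4$.

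Conversely, take $Q^\top Q=(1-\eta)ee^\top+\frac\eta{2n}I$ and $b=\pi Qe$ with $\pi<1/2$. Systematic sampling [17] is an unbiased rounding for which $e^\top u$ takes at most two consecutive values. It gives $G(S)\le1/4$ for small $\lambda$. Nearest rounding returns $0$, and $4\Delta\to n^2$ as $\lambda\to0$, then $\eta\to0$ and $\pi\to1/2$. ∎

## Appendix E. Proof of Theorem 3

**Notations.** Put $L=\lfloor\log_2(n/3)\rfloor$ and $\rho=\max\{0,\lfloor L/K\rfloor-9\}$. We apply Lemma 2 with $g=3$, $n_\ell=2^{\ell-1}$ and $a_\ell=2^{-\ell}$.

**Condition (a).** Index the variables by three copies of the points $\theta=i2^{-L}$, $0<i<2^L$. In each copy, the odd multiples of $2^{-\ell}$ form one group of level $\ell$. Give the points of each group alternating signs $\chi_\theta$, starting with $+1$. For each copy put $F(z)=\sum_{\theta\le z}\chi_\theta x_\theta$, and define

$$\Psi(x)=4\sum_{\text{copies}}\int_0^1F(z)^2\,dz.$$

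For the indicator of a group on level $i>\ell$, the function $F$ has mean $1/2$ on every dyadic interval of length $2^{-\ell}$. Now take $x+y$ as in (a), and let $F_1,\dots,F_{2^\ell}$ be the means of its function on these intervals in one copy. The levels beyond $\ell$ add the same constant to all the means. So the differences $F_{i+1}-F_i$ are, up to sign, the coordinates of $x+y$ on levels at most $\ell$. Moreover,

$$\sum_i(F_{i+1}-F_i)^2\le4\sum_iF_i^2\le4\cdot2^\ell\int_0^1F^2.$$

Summing over the copies proves (a).

**Condition (b).** Put $\nu_\ell=2^{\rho-\ell}$ for $\ell>\rho$, and $\nu_\ell=2^{-\ell}$ otherwise. Let $\alpha\in[1/4,1/2]$ and $\alpha_\ell=\alpha2^{-\ell}$. Let $\pi\in\mathbb R^3$ satisfy $\|\pi-e/3\|\le1/200$. Take

$$f_\ell(y)=\nu_\ell(y_1+y_2+y_3-1)^2+\alpha_\ell\|y-\pi\|^2.$$

Theorem 1 applies to this gadget, with $(\alpha_\ell,\pi)$ in the role of $(\lambda,\xi)$. By Fubini's theorem, we can fix $(\alpha,\pi)$ so that, for almost every $K$-stage schedule, all gadgets have regular stage limits. Consider any such schedule.

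Suppose that $t\ge2^{-\ell}$, so that $t\ge2\alpha_\ell$. A regular point cannot have two free coordinates, because their difference direction has curvature $\alpha_\ell<t$.

Suppose it has exactly one free coordinate $i$, and that the other two sum to $z$. The penalized gadget is strictly convex on this edge, with an interior minimum. Its derivative must therefore be negative at $0$ and positive at $1$. These two derivatives are

$$2\nu_\ell(z-1)-2\alpha_\ell\pi_i+t\qquad\text{and}\qquad2\nu_\ell z+2\alpha_\ell(1-\pi_i)-t.$$

The first is positive if $z\ge1$, and the second is negative if $z=0$. This contradiction proves (b).

**The integrality gap.** We use the theorem of [9], which holds for every norm (see [10, Lemma 2]). Suppose that every set of coordinates has a $\pm1$ signing $x$, extended by zero, with $x^\top Sx\le\beta$. Then every $p$ in the box has a Boolean $u$ that agrees with $p$ on its Boolean coordinates and satisfies $(u-p)^\top S(u-p)\le\beta$. Applied to the minimizer over the box, where the gradient vanishes on the free set, this gives $G(S)\le\beta$.

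Given a set of coordinates, pair its consecutive points within each copy, leaving at most the last point unpaired. Make $\chi_\theta x_\theta$ opposite within each pair. Choose independent uniform signs for the pairs and for the unpaired points. Then $|F|\le1$, so $\Psi(x)\le12$.

Each group sum has second moment at most $2n_\ell$, and the three copies are independent and centred. The gadget terms therefore contribute at most $6\sum_\ell(\nu_\ell+\alpha_\ell)\le15$ in expectation. Hence $G(S)\le28$ for $\lambda\le1/n$.

**A missed window.** Suppose that $0\le t\le\alpha_\ell/4$. Then the penalized gadget is strictly convex, and its unconstrained minimizer satisfies

$$y-\tfrac13e=\big(\nu_\ell ee^\top+(\alpha_\ell-t)I\big)^{-1}\Big(\alpha_\ell\big(\pi-\tfrac13e\big)-\tfrac t6e\Big).$$

Thus $|y_i-\frac13|\le\frac43\cdot\frac1{200}+\frac1{18}<\frac1{15}$. This point lies in $(0,2/5)^3$, so it is the stage limit.

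Next suppose that $t\ge16\nu_\ell$ and $y\in[0,2/5]^3$, and let $y^+$ be the next iterate. If $y_i^+>0$, then the optimality condition for (1) gives

$$2\kappa(y_i^+-y_i)\le2\nu_\ell+2\alpha_\ell-t/5<0.$$

So no coordinate increases, and the only fixed point in $[0,2/5]^3$ is $0$.

For $\ell>\rho$, call $(2^{-\ell-4},\,2^{\rho+4-\ell})$ the *window* of level $\ell$. Suppose that the schedule has no value in this window and ends above it. By the last two paragraphs, the gadget returns $0$. The level then loses at least

$$n_\ell\big(f_\ell(0)-f_\ell(e/3)\big)\ge n_\ell\nu_\ell=2^{\rho-1}.$$

**Counting.** Assume that the output is Boolean. Every Boolean $y$ satisfies $f_\ell(y)-f_\ell(e/3)\ge\alpha_\ell/4$. So every level loses at least $1/32$, and $\Delta\ge L/32$. If $L/K<9$, then $K(n^{1/K}-1)=O(L)$, and this bound suffices.

Otherwise $\rho=\lfloor L/K\rfloor-9$. Since level $1$ ends Boolean, $t_K>\alpha_1/4\ge2^{-5}$. Thus $t_K$ lies above the windows of the $L-\rho-8$ levels with $\ell\ge\rho+9$. Each of the other $K-1$ schedule values lies in at most $\rho+8$ windows. At least $L-K(\rho+8)\ge K$ windows are therefore missed. Since $2^L\ge n/6$,

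$$\Delta\ge K2^{\rho-1}\ge K2^{L/K-11}\ge2^{-14}Kn^{1/K}.$$

In both cases, $\Delta$ is at least a constant multiple of $K(n^{1/K}-1)$. By Lemma 1, for small $\lambda$ and every $\xi$, a non-Boolean output stays non-Boolean and a Boolean output is unchanged. Together with $G(S)\le28$, this proves the theorem. ∎
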